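# Cyclic Causal Models: Deciding When Factored Inference Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poole and Crowley compute the equilibrium of a cyclic causal model by iterating a factored approximation, and give a sufficient condition for the answer to be exact. We give a necessary and sufficient condition. It covers every causal graph, sample ordering, factorization and conditional query, including cases where the algorithm makes errors that later disappear. It can be checked in time $4^b n^{O(1)}$, where $n$ is the number of variables and $b$ is the largest number of parents in the factorization. When $b$ is unrestricted, the problem is EXPTIME-complete. For strongly connected aperiodic networks the condition reduces to d-separation, and one marginal is exact only if the whole joint distribution is.

*Keywords:* causality, equilibrium, factored inference, variable elimination

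## 1. Introduction

In this paper we determine which queries about a cyclic causal model are answered exactly by factored inference. Poole and Crowley (n.d., 2013) interpret such a model as the equilibrium of a Markov chain. Their iterative improvement algorithm stores a belief network over the previous state, advances it one step, and refits its tables. Proposition 4 of their manuscript gives a condition on the cliques of this network under which certain marginals converge to their equilibrium values.

The condition is not necessary. Imagine two pairs of traders, where each trader reacts only to their partner, and an analyst who reads old reports on both pairs. A poor factorization can make the two pairs look correlated. A later refitting can remove this correlation from the reports, so that the analyst's behaviour is predicted exactly.

A complete criterion therefore has to follow errors over time, and the formula computed by the algorithm grows with every iteration. We show that the next iteration depends, for questions of exactness, on only finitely many facts about the past. These say which sets of variables are independent and which have the correct distribution. This leads to three results:

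- Proposition 1 characterizes the exact queries, with a test that is polynomial in the size of the tables the algorithm stores.
- Proposition 2 reduces the test to d-separation for strongly connected aperiodic networks.
- Proposition 3 shows that no test polynomial in the size of the graphs alone exists in general.

## 2. Equilibrium Models and Iterative Improvement

A **causal network** is an irreflexive directed graph on a set $V$ of $n$ finite-valued variables. Each variable has a **mechanism**, its conditional distribution given its parents. Mechanisms are strictly positive. Interventions are handled beforehand, by substituting the imposed values and deleting those variables.

A **sample ordering** turns the network into a 2-stage dynamic Bayesian network (DBN). The current variable $X^1$ reads the current values of the parents that precede $X$, and the previous values of the others. Let $I$ be the set of **previous variables**, those whose previous value is read. The product of the mechanisms is a **kernel** $K$, which maps a distribution $q$ on $I$ to a distribution $qK$ on $V$. The resulting chain converges geometrically to a unique equilibrium $\mu$.

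We write $q_A$ for a marginal. For $S\subseteq V$, let $\alpha(S)$ be the set of $X\in I$ such that $X^0$ has a directed path to $S^1$ in the 2-stage DBN.

The **previous network** is a directed acyclic graph $H$ on $I$. We write $pa(X)$ for the parents of $X$ in $H$, put $fa(X)=pa(X)\cup\{X\}$, and let $b=\max_X|pa(X)|$. The algorithm updates all tables together:
$$q_{t+1}=\Phi(q_tK),\qquad \Phi(r)=\prod_{X\in I}r(X\mid pa(X)).$$
It answers queries from $q_tK$.

Fix the causal graph, the ordering and $H$. For disjoint $Y,Z\subseteq V$, the query $P(Y\mid Z)$ is **exact** if, for all finite domains and all mechanisms, the algorithm started from uniform tables satisfies
$$(q_tK)(Y\mid Z)\longrightarrow\mu(Y\mid Z).$$

A set $S$ is **represented** if $\alpha(S)$ is a clique of $H$. Poole and Crowley's proposition says that represented sets are exact when all cliques are represented. To see why, let $p_t$ be the true distribution on $I$, from any start $p_0=q_0$. If $p_t$ and $q_t$ agree on cliques, then $p_tK$ and $q_tK$ agree on represented sets. So $p_{t+1}$ and $q_{t+1}$ agree on cliques, provided that $\Phi$ preserves clique marginals.

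This proviso holds when the parents of each node of $H$ are pairwise adjacent. The induction also works if the definition of "represented" traces ancestors through the arcs of $H$, since $\Phi$ preserves any clique that contains its own ancestors. Example 1 shows that some such proviso is needed.

## 3. Two Simple Cyclic Examples

**Example 1.** Let $U$ be Boolean and true with probability $r\in(0,1)$. Let $X_1,X_2,X_3$ be independent given $U$, with $X_3$ dependent on $U$. Each of $X_1,X_2$ is true with probability $1/2$ if $U$ is true, and is false otherwise.

Refitting with the structure $X_1\to X_3\leftarrow X_2$ gives $X_3$ the distribution it would have if $U$ were false with probability
$$(1-r)\,\frac{(1-r/2)^2}{1-3r/4}\neq 1-r.$$
So the marginal of $X_3$ is wrong. By continuity, it is also wrong for nearby positive mechanisms.

Now put $U$ on a 2-cycle, sampled after its partner and before its children $X_i$. Give each $X_i$ a child that is sampled first. Every nonempty $A\subseteq I$ has $\alpha(A)=\{U\}$, so all cliques are represented. The child of $X_3$ is represented but not exact.

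**Example 2.** Let $X_1$ and $X_2$ be traders on two separate 2-cycles, each sampled after their partner. Let $X_3$ read their current values. The reports $X_4$ and $X_5$ read the previous values of $X_1$ and $X_2$ respectively. The analyst $X_6$ reads the previous values of both reports. One more child makes $X_3$ a previous variable. The only arcs of $H$ are $X_1\to X_3\to X_2$.

This structure generally creates a false dependence between $X_1$ and $X_2$. However, $\Phi$ preserves single-variable marginals here, so those of $X_1,X_2,X_4,X_5$ stay correct. The reports are independent both in truth and under $H$. Hence $P(X_6)$ is exact, although $X_6$ is not represented and the joint distribution of its earlier ancestors is wrong.

## 4. A Symbolic Version of the Algorithm

### 4.1. Runs

It helps to let the mechanisms and domains change with time. A **run** of length $t$ starts from a positive product distribution $p_0=q_0$ on $I$ and applies kernels $K_1,\dots,K_t$ of the given DBN structure:
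$$p_j=(p_{j-1}K_j)_I,\qquad q_j=\Phi(q_{j-1}K_j).$$
Let $R_t$ be the set of resulting pairs $(p_t,q_t)$. We use two properties.

- $R_t\subseteq R_{t+1}$. Indeed, an extra first step whose mechanisms ignore their parents can produce any product distribution from a uniform start.
- $R_t$ is closed under tensor products, in which each variable holds one value from each of two independent runs. This is because $\Phi(r\otimes r')=\Phi(r)\otimes\Phi(r')$.

**Lemma 1.** *The query $P(Y\mid Z)$ is exact if and only if $(qK)(Y\mid Z)=(pK)(Y\mid Z)$ for all $t$, all $(p,q)\in R_t$ and all kernels $K$.*

*Proof.* For "if", apply the equality to runs with a constant kernel.

For "only if", take a run $K_1,\dots,K_t$, which we may assume has a uniform start, and put $K_{t+1}=K$. Build one time-invariant model in which each variable has coordinates $0,\dots,t+1$, drawn independently given its parents. Coordinate $0$ is uniform. Coordinate $j\ge1$ uses the mechanism from $K_j$, reading coordinate $j$ of current parents and coordinate $j-1$ of previous parents.

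From a uniform start, the true chain and the algorithm both remain tensor products over coordinates. From iteration $j$ onwards their $j$th factors are $p_j$ and $q_j$. So the last factor of the equilibrium is $p_tK$, and the last factor of the algorithm's eventual answer is $q_tK$. Conditionals of tensor products agree only if they agree in each factor. □

### 4.2. Facts and Primes

A **fact** is a statement of one of the forms
$$p_{A\cup B}=p_Ap_B,\qquad q_{A\cup B}=q_Aq_B,\qquad p_A=q_A,$$
where $A,B\subseteq I$ are disjoint. Let $T_t$ be the set of facts true throughout $R_t$. These finite sets decrease, so they are eventually equal to some $T_\infty$.

A tensor product of counterexamples gives one pair in $R_t$ that violates every fact outside $T_t$. Call it **faithful**. Each of its marginals has a unique finest factorization into marginals on disjoint nonempty sets. We call the factors **primes** and treat them as formal symbols, identifying $p_A$ with $q_A$ when $p_A=q_A$ belongs to $T_t$. The primes and factorizations depend only on $T_t$.

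### 4.3. Symbolic Variable Elimination

Fix $t$. A **diagram** is a product of factors in which some variables are **summed** and the others are **open**. Each variable has a type, $X^0$ or $X^1$, and several variables may share a type. A factor is a mechanism or a prime, applied to variables of the appropriate types.

A mechanism **defines** its child and **reads** its parents. A prime defines all its arguments. In our diagrams all stage-0 variables are summed, and each summed variable is defined by exactly one factor.

To **simplify** a diagram:

1. While some summed stage-1 variable is unread, delete it and its mechanism.
2. Sum the unread arguments out of each prime, and replace the resulting marginal by its primes.
3. Split the factors into components connected through summed variables.

The components are **atoms**, which we identify up to renaming of summed variables. Every summed variable of an atom is read by a mechanism. Simplification preserves the value of the diagram for every pair satisfying $T_t$.

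For $W\subseteq V$, multiply the primes of $q$ by all the mechanisms, leave only $W^1$ open, and simplify. Call the result $[W]_q$. Its value is $(qK)_W$. Define $[W]_p$ in the same way.

An **expression** is a formal product of atoms with integer exponents, so equal atoms cancel. The distribution $\Phi(qK)$ is the value of
$$M=\prod_{X\in I}\frac{[fa(X)]_q}{[pa(X)]_q}.$$
Counting factors with their exponents, each open variable of $M$ is defined exactly once.

An open variable that occurs in no atom with negative exponent can be **eliminated**. Multiply the atoms that contain it, with multiplicity and with their summed variables named apart. Then sum over it, simplify, and cancel. The count above shows that the variable has exactly one defining factor, and elimination preserves the count for the other open variables.

For $A\subseteq I$, eliminate variables outside $A$, in any order, for as long as possible. Call the result $M_A$. It is **reduced**, meaning that every open variable outside $A$ occurs in an atom with negative exponent. These variables are **blocked**, and those of $A$ are **free**. The **value** of a reduced expression is its sum over the blocked variables. Thus $M_A$ has value $\Phi(qK)_A$.

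**Example 3.** The chain in Example 2 contributes $[X_1X_3]_q[X_2X_3]_q/[X_3]_q$. For $A=\{X_2\}$, eliminating $X_1$ cancels the denominator, and eliminating $X_3$ then leaves $[X_2]_q$. For $A=\{X_1,X_2\}$, the variable $X_3$ stays blocked.

## 5. Analysis

We now show that reduced expressions have equal values only when they are formally the same. We then use this to follow the facts through all iterations.

### 5.1. The Past Is Generic

Give all variables the domain $\{1,\dots,m,\bot\}$. Let $\Theta$ be the set of normalized complex-valued tables for $p$, $q$ and the mechanisms such that $(p,q)$ satisfies $T_t$.

The set $\Theta$ is an affine space. Its coordinates are the mechanism entries whose child is not $\bot$, and the prime entries with no argument $\bot$. Indeed, products of primes give the $\bot$-free entries of every marginal, and inclusion–exclusion gives the remaining entries. Any choice of coordinates satisfies $T_t$, because the prime factorizations respect each fact and its restrictions to subsets.

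**Lemma 2.** *Suppose two reduced expressions with the same free variables have equal values for all pairs in $R_t$ and all kernels. Then they have equal values at every point of $\Theta$ where their denominators are nonzero.*

*Proof.* Take $(p,q)\in R_t$ and pass each variable through its own positive channel into $\{1,\dots,m,\bot\}$. Write $f_{X,i}(x)$ for the probability that value $x$ of $X$ becomes $i$.

The identity holds for the resulting pair. To see this, tensor $(p,q)$ with a product distribution that supplies each variable with a random function implementing its channel. Let the mechanisms apply this function when they read the variable's previous value. The enlarged pair is in $R_t$, and every atom has the same value as it has for the channel outputs.

After clearing denominators, it therefore suffices to show that no nonzero polynomial vanishes on all the coordinate vectors of these output pairs. For a prime $\rho$ on $A$ and $i\in\{1,\dots,m\}^A$, the coordinate is
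$$z_{\rho,i}=\sum_x\rho(x)\prod_{X\in A}f_{X,i_X}(x_X).$$
The vectors $z$ form a semigroup under coordinatewise multiplication: tensor the pairs, and use $f_{X,i}(x)f'_{X,i}(x')$ for $i\ne\bot$. Monomials in $z$ are characters of this semigroup. By Dedekind's lemma, distinct characters are linearly independent. So we need only show that distinct monomials are distinct functions on the semigroup.

Use the faithful pair, and let the $f_{X,i}$ with $i\neq\bot$ vary over their open range. Each $z_{\rho,i}$ is a multilinear form in these vectors. It is irreducible, because a factorization would split $\rho$ into independent parts. No two of the forms are proportional: they either involve different vectors or come from different normalized distributions $p_A\ne q_A$. By unique factorization, distinct monomials give distinct polynomials in $f$. □

### 5.2. Distinct Expressions Have Distinct Values

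An **instance** is an atom with values substituted for its open variables. It defines a polynomial on $\Theta$.

**Lemma 3.** *Fix $s$ and $d$, and let $m$ be sufficiently large. Any $s$ distinct instances $F_1,\dots,F_s$, each with at most $d$ factors, define a map $\Theta\to\mathbb C^s$ whose fibres are all nonempty and of codimension $s$.*

*Proof.* Call the values occurring in the instances *marked*. By symmetry we may assume that $\bot$ is unmarked.

Give weight $1$ to a mechanism and its coordinates, and weight $|A|$ to a prime on $A$ and its coordinates. Every entry of a factor is a polynomial of at most the factor's weight. Let $w_i$ be the total weight of the factors of $F_i$, and let $F_i^\circ$ be the part of $F_i$ of weight $w_i$. We first bound the dimension of the common zero set of the $F_i^\circ$.

*Patterns.* A *pattern* is a product of at most $d$ factors, whose arguments are variables or marked values, that is connected through its variables. A single factor without variables also counts. Up to renaming there are finitely many patterns, and each $F_i$ is one.

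A *block* is a set of unmarked values other than $\bot$, whose size is the largest number of variables in a pattern. Its coordinates are those whose arguments are all marked or in the block, with at least one in the block. For a pattern $P$ with variables, let $f_P$ be its sum over assignments of its variables into a block.

The polynomials $f_P$ are linearly independent. In a supposed relation, take a $P$ with the most variables. The monomial given by an injective assignment of $P$ occurs in no other $f_{P'}$ in the relation, since producing it would make $P'$ a renaming of $P$. So, if there are $h$ patterns with variables, we can choose settings $a_1,\dots,a_h$ of a block's coordinates for which the matrix $(f_P(a_j))$ is invertible.

*A linear family of points.* Take disjoint blocks indexed by $j\le h$ and $l\le d$. This is where $m$ must be large. Fill block $(j,l)$ with $\xi_{jl}a_j$ for a scalar $\xi_{jl}$. Leave free the coordinates $u$ whose arguments are all marked, and set all other coordinates to zero. For a pattern with variables, put
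$$g_P=\sum_j f_P(a_j)\sum_l\xi_{jl}^{\deg P},$$
where $\deg P$ is its number of factors. For a pattern without variables, let $g_P$ be its coordinate in $u$.

The first $d$ power sums of $d$ numbers define a surjection with finite fibres. The map $(\xi,u)\mapsto(g_P)_P$ consists of such maps followed by a surjective linear map. So taking preimages under it preserves codimension.

Evaluate $F_i^\circ$ on this family. Terms in which a summed variable equals $\bot$ vanish, because some mechanism reads that variable and the weight-1 part of its entry is zero. Group the other terms by which summed variables take marked values, and by those values. Each connected piece that remains must lie in a single block. Therefore
$$F_i^\circ=g_{F_i}+\text{a polynomial in the }g_P\text{ for patterns with fewer variables than }F_i.$$
The equations $F_i^\circ=0$ can be solved successively for the $g_{F_i}$. They thus have codimension $s$ in $(\xi,u)$.

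Every component of their zero set in $\Theta$ is invariant under weighted scaling, so it contains the origin. Its preimage in the linear family is then nonempty and has no larger codimension. Hence every component has codimension at least $s$.

*Arbitrary fibres.* Let $N=\dim\Theta$. Homogenize the equations $F_i=c_i$ to weights $w_i$, using a new coordinate $\tau$ of weight 1. Every component of the solution set contains the origin and has dimension at least $N+1-s$. It meets $\tau=0$ in dimension at most $N-s$. So it has dimension exactly $N+1-s$ and is not contained in $\tau=0$. By scaling, the slice $\tau=1$ is nonempty and has dimension $N-s$. □

**Lemma 4.** *Two reduced expressions $M_1,M_2$ with the same free variables have equal values for all pairs in $R_t$ and all kernels if and only if they are equal up to renaming of blocked variables.*

*Proof.* Only the forward direction needs proof. Let $d_i$ be the number of denominator atoms of $M_i$, with multiplicity, and let $W_i$ be its set of blocked variables. Assume $(d_1,|W_1|)\ge(d_2,|W_2|)$ lexicographically.

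Let $x^*$ assign distinct values to the free variables and $W_1$, and let $J$ be the set of these values. Let $\mathcal J$ be the set of instances of atoms of $M_1$ and $M_2$ with values in $J$. Let $\mathcal N\subseteq\mathcal J$ consist of the denominator atoms of $M_1$ evaluated at $x^*$. Take $m$ large enough for Lemma 3 to apply to $|\mathcal J|+1$ instances.

Choose any nonzero numbers $c_F$ for $F\in\mathcal J$. There is a point $\theta\in\Theta$ where

- the instances in $\mathcal N$ are zero;
- each $F\in\mathcal J\setminus\mathcal N$ equals $c_F$;
- no other instance of these atoms is zero.

Indeed, the first two conditions define a nonempty set of codimension $|\mathcal J|$. Each of the finitely many violations of the third has larger codimension.

A holomorphic map $\mathbb C^N\to\mathbb C^s$ whose fibres all have dimension $N-s$ is open (Remmert's open mapping theorem; see Fischer, 1976, Chapter 3). So we can approach $\theta$ through points where $F=\varepsilon c_F$ for $F\in\mathcal N$, with $\varepsilon\to0$ nonzero, while the rest of $\mathcal J$ stays fixed. By Lemma 2 the two expressions have equal values at these points.

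Fix the free variables according to $x^*$, multiply by $\varepsilon^{d_1}$, and take the limit. A term $M_i(x)$ survives only if $d_i=d_1$ and all its denominator atoms become members of $\mathcal N$. Every blocked variable occurs in a denominator, so a surviving term uses only values in $J$.

The limit is thus an identity between two sums of Laurent monomials in the arbitrary numbers $c_F$, with positive coefficients. The term $M_1(x^*)$ survives, because $x^*$ sends distinct atoms to distinct instances. So $M_1(x^*)=M_2(x)$ as monomials for some surviving $x$. In particular $d_2=d_1$, and hence $|W_2|\le|W_1|$.

Each value of $x^*$ on $W_1$ occurs in this monomial, so $x$ must take it on $W_2$. This gives a type-preserving bijection from $W_2$ to $W_1$ that turns $M_2$ into $M_1$. □

### 5.3. The Fixed Point

**Proposition 1.** *For every causal graph, sample ordering and previous network, the query $P(Y\mid Z)$ is exact if and only if*
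$$[Y\cup Z]_q\,[Z]_p=[Y\cup Z]_p\,[Z]_q \tag{1}$$
*as formal expressions over the primes of $T_\infty$. In particular, the marginal on $S$ is exact if and only if $p_{\alpha(S)}=q_{\alpha(S)}$ belongs to $T_\infty$. These conditions can be decided in time $4^bn^{O(1)}$.*

*From any product start, the answer to an exact query equals that of the true chain at every iteration, and so converges geometrically. For any other query, there are mechanisms for which the algorithm settles on a wrong answer.*

*Proof.* The sets $R_t$ increase, so in Lemma 1 we need only consider large $t$, where $T_t=T_\infty$. Lemma 4 then gives (1). The expressions $[S]_p$ and $[S]_q$ have the same mechanisms, and their primes are those of $p_{\alpha(S)}$ and $q_{\alpha(S)}$. This gives the marginal case. The last two assertions follow from Lemma 1 and its proof.

It remains to compute the part of $T_\infty$ that is needed.

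*The true distribution.* Call two members of $I$ *linked* at time $t$ if their stage-$t$ copies have a common ancestor in stages $0,\dots,t$. A node counts as its own ancestor. Sets with no links between them are independent under $p_t$. Linked variables can be made dependent by sending them noisy copies of a bit. So the primes of $p_A$ correspond to the connected components of the link graph on $A$.

Variables $X,X'$ are linked at time $t+1$ exactly when they have a common ancestor within that stage, or some members of $\alpha(X)$ and $\alpha(X')$ are equal or linked at time $t$.

*The approximation.* The *summary* of $A\subseteq I$ at time $t$ is its partition into the sets that carry the primes of $q_A$. Each part $C$ has a flag saying whether $p_C=q_C$ belongs to $T_t$. At time 0 all parts are singletons and all flags are true.

The summary at time $t+1$ is obtained by symbolic elimination at time $t$. Join two open variables of $M_A$ when they share an atom. The new parts are the nonempty intersections of $A$ with the connected components. Different components clearly give independent sets. Conversely, if $A$ always splits into independent sets $B$ and $C$, Lemma 4 gives $M_A=M_BM_C$, with blocked variables named apart. So no component meets both $B$ and $C$.

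By Lemma 4 again, the new flag of a part $C$ is true exactly when $M_C=[C]_p$.

*Few summaries are needed.* For $B\subseteq W\subseteq V$, let $\alpha_W(B)$ be the set of previous variables with a path to $B^1$ whose intermediate nodes avoid $W^1$. Call the following sets *relevant*:
$$\alpha_{fa(X)}(B)\ \text{ for }B\subseteq fa(X),\qquad \alpha(pa(X)),\qquad \alpha(Y\cup Z),\qquad\alpha(Z).$$
There are $O(n2^b)$ of them.

Follow the factors of one numerator $[W]_q$, where $W=fa(X)$, through any elimination. Regard cancelled atoms as set aside unchanged. Variables of this copy outside $W^1$ are read only by mechanisms of this copy. Let $B\subseteq W$ be the set whose mechanisms have not been deleted by rule 1. Then the stage-0 variables still read are exactly $\alpha_W(B)$.

Factoring each prime after summing out some arguments gives the prime factorization of the smaller marginal. So rule 2 only needs the summary of $\alpha_W(B)$. The links and the relevant summaries at time $t$ therefore determine those at time $t+1$. They also determine both sides of (1).

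*Running time.* Each $M_A$ takes at most $n$ eliminations, on expressions with $O(n^2)$ variables and factors. In every comparison, one atom comes directly from a bracket and has at most one variable of each type. So comparisons take polynomial time.

As $t$ grows, links are only added, partitions only become coarser, and the flag of a given part can only become false. Each summary changes $O(n)$ times. Within $O(n^22^b)$ rounds, some round changes nothing, and nothing changes afterwards. Each round takes time $2^bn^{O(1)}$. □

When all variables have at least two values, the algorithm already stores a table with at least $2^b$ rows. The test is therefore polynomial in the size of its representation.

### 5.4. Strongly Connected Networks

The error in Example 2 could be removed because the two markets were independent. When every variable influences every other, this escape closes.

Call a strongly connected network with $n\ge2$ **aperiodic** if the numbers of arcs that run against the sample ordering, taken over its directed cycles, have greatest common divisor 1. One pair of mutual parents is enough. Let $D$ be the current stage of the DBN, with one hidden root added as a parent of every variable that reads a previous value.

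**Proposition 2.** *For a strongly connected aperiodic network, the following are equivalent:*

1. *The marginal of some variable is exact.*
2. *In $D$, the set $pa(X)$ d-separates each $X\in I$ from its other predecessors in a topological order of $H$.*
3. *For all mechanisms and every positive start, $q_tK$ converges to the full equilibrium.*

*Proof.* Each $pK$ is a marginal of a distribution that factorizes according to $D$, with the whole previous state as the root. Conversely, the marginal of any positive distribution of $D$ is a limit of distributions $pK$, obtained by making all previous variables near-copies of the root. D-separation characterizes the independencies common to all positive discrete distributions of a graph (Meek, 1995). So statement 2 is equivalent to
$$\Phi(pK)=(pK)_I\quad\text{for all positive }p\text{ and all }K. \tag{2}$$
This implies statement 3, which implies statement 1.

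Assume that the marginal of $X$ is exact. Strong connectivity and aperiodicity make every variable an ancestor of every variable at all sufficiently later stages. So every $p_A$ with $A\neq\emptyset$ is prime under $T_\infty$, and the iterate $\alpha^j(X)$ equals $I$ for large $j$.

Suppose $p_A=q_A$ belongs to $T_\infty$, with $A\ne\emptyset$. Lemma 4 gives $M_A=[A]_p$. The right side contains the prime $p_{\alpha(A)}$, while the left side contains only primes of $q$. Hence $p_{\alpha(A)}=q_{\alpha(A)}$ belongs to $T_\infty$.

Starting from $A=\alpha(X)$, we conclude that $p_I=q_I$ belongs to $T_\infty$. Then $T_\infty$ has no nontrivial independence facts, so every pair $(p,p)$ satisfies it. The formal identity $M_I=[I]_p$ now gives (2). □

**Example 4.** Poole and Crowley evaluate their algorithm on the chain $X_1\leftrightarrow\dots\leftrightarrow X_n$. With left-to-right sampling, $X_2,\dots,X_{n-1}$ are previous variables and children of the hidden root. Unless they form a clique of $H$, no variable has an exact marginal in the sense of Section 2.

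## 6. The Cost of Deciding Exactness

The exponential factor in Proposition 1 cannot be replaced by a polynomial. The reason is that false dependencies can carry out a computation.

**Proposition 3.** *Given the causal graph, the sample ordering and the graph $H$, deciding whether the marginal of a given variable is exact is EXPTIME-complete.*

*Proof.* Membership follows from Proposition 1. For hardness we use the theorem that alternating polynomial space equals EXPTIME (Chandra et al., 1981).

*Encoding the machine.* Fix an alternating machine with polynomial space, and an input. Assume there are two moves from each non-halting configuration. A *wire* is a pair (cell, symbol) or (cell, state). A configuration is a set $A$ of wires, and $A_0$ is the initial one. A given move at a given cell replaces $A$ by its image $\sigma(A)$ under a map on wires.

Acceptance is the least solution of $F=\psi(F)$ for a polynomial-size formula $\psi$ with binary AND and OR gates. Its leaves are *tests* $w\in A$ and *calls* $F(\sigma(A))$. Namely, $\psi$ is a disjunction over non-rejecting states, head positions and scanned symbols. Each disjunct tests for these and, unless the state accepts, also requires the AND or OR of the two successor calls. Replacing $\psi$ by $\psi\wedge\psi$ makes the top gate an AND.

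*The network.* We can make any arc *delayed*, so that it reads a previous value, by routing it through a private relay variable that is sampled first. Relays can be absorbed into the child's mechanism, and they can copy with arbitrarily little noise. A childless relay makes any variable a previous variable.

Each node of $\psi$ gets a *module* of previous variables. A module has a *probe* $U$, and one or two variables for each wire. There are no arcs of $H$ between modules, so modules are independent under every $q_t$.

- **Test of $w$.** Wire $w$ is a same-stage child of the probe. The other variables have no parents.
- **Call with $\sigma$.** The probe is a delayed child of the top module's probe. Wire $w$ is a delayed child of the top module's wire $\sigma(w)$.
- **OR.** The probe is a delayed child of both input probes. Wire $w$ is a delayed child of wire $w$ of both inputs.
- **AND.** The probe $U$ has no parents. For $i=1,2$, the variable $U_i$ is a delayed child of the probe of input $i$. The set $W_i$ has one delayed child of each wire of input $i$. A variable $E$ is a same-stage child of $U,U_1,U_2$. Wire $w$ consists of its two variables in $W_1$ and $W_2$.

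On the first three kinds of module, $H$ is complete. On an AND module, choose $H$ so that refitting $r=qK$ gives
$$r(U)\,r(U_2)\,r(E\mid U,U_2)\,r(U_1\mid U,E)\,r(W_1\mid U_1)\,r(W_2\mid U_2). \tag{3}$$

*The modules compute $\psi$.* For a module, let $\chi^t(A)$ be true if some pair in $R_t$ makes its probe dependent on its wires $A$ under $q$. Then $\chi^0$ is always false. We claim that $\chi^{t+1}$ is obtained by applying the module's operation to the functions $\chi^t$ of its inputs.

For tests this is immediate. For calls and ORs, separate processing preserves independence, and nearly exact copying preserves dependence.

For AND, the three groups $U$, $(U_1,W_1)$ and $(U_2,W_2)$ are independent under $r$. Distribution (3) agrees with $r$ on $(U,U_2,E)$, and hence on $(U,E,U_1)$. So $U$ is independent of each $U_i$ separately.

Let $A_i\subseteq W_i$ be the variables for the wires $A$. If input 1 has $\chi^t(A)$ false, then $A_1$ is independent of $U_1$ under $r$. Under (3), $A_1$ is then independent of $(U,A_2)$, and $U$ is independent of $A_2$. So $U$ is independent of $A_1\cup A_2$. The same argument applies to input 2.

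If both inputs have $\chi^t(A)$ true, a tensor product gives one run with both dependencies. Choose the next mechanisms so that $U,U_1,U_2$ are uniform on $\{-1,1\}$ and $\mathbb E_r[U_i\,g_i(A_i)]\ne0$ for some functions $g_i$. To do this, copy the wires nearly exactly, and let the conditional mean of $U_i$ be a suitable small centred function of its input probe.

Let $E\in\{-1,1\}$ have conditional mean $(U_1+UU_2)/3$. Under (3), the triple $(U,U_1,U_2)$ has probabilities $(1+uu_1u_2/9)/8$. Thus
$$\mathbb E[U\,g_1(A_1)\,g_2(A_2)]=\tfrac19\,\mathbb E_r[U_1g_1]\,\mathbb E_r[U_2g_2]\neq0,$$
while $\mathbb E[U]=0$. This proves the claim.

The functions $\chi^t$ therefore increase to the least solution. The machine accepts exactly when the top module has $\chi^t(A_0)$ true for some $t$.

*Reading the answer.* Add a delayed child $U^*$ of the top wires $A_0$, with same-stage children $X_1,X_2$. Add a delayed child $X_3$ of the top probe. Make $X_1,X_2,X_3$ previous variables, with arcs $X_1\to X_3\leftarrow X_2$ in $H$. The query variable is a delayed child of $X_3$.

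The top probe has no parents in either graph, so its marginal is always correct. Hence so is the marginal of $X_3$ before refitting.

If the machine rejects, $X_3$ is always independent of $(X_1,X_2)$ before refitting. Refitting then preserves its marginal, and the query is exact.

If the machine accepts, some run makes $U^*$ Boolean and dependent on $X_3$. The mechanisms of Example 1 then make the refitted marginal of $X_3$ wrong, and the query variable can copy the error. By Lemma 1 the query is not exact. Since EXPTIME is closed under complement, the result follows. □

## 7. Relation to Earlier Work

### 7.1. Factored Monitoring

Poole and Crowley's proposition is the closest earlier result. Their algorithm is a relative of the monitoring method of Boyen and Koller (1998). Boyen and Koller, and Rebeschini and van Handel (2015), bound the error of repeated projection under mixing or weak interaction assumptions.

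Pfeffer (2001) relates exact propagation of marginals to additive separability of the mechanisms. His notion of sufficiency fixes the mechanisms and ranges over all input distributions. We range over the mechanisms and consider only the distributions that the algorithm reaches. We know of no earlier decision procedure or hardness result for this question.

### 7.2. Symbolic Causal Inference

Tikka and Karvanen (2017) and Lodato et al. (2026) simplify probability expressions using a causal graph. Freni et al. (2026) study whether a given formula computes an interventional distribution. Evans (2018) characterizes the equality constraints of hidden-variable Bayesian networks. Gerhardus et al. (2023) reduce separation queries in infinite time series graphs to finite ones, using common ancestors as our link graph does. These works concern a fixed formula or the true process. Lemma 2 is what lets us also summarize an approximation that is fed back into itself indefinitely.

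Several of our tools are borrowed. Section 4.3 combines variable elimination (Zhang and Poole, 1994), barren node removal (Shachter, 1986) and factors like the c-components of Tian and Pearl (2002). The coordinates on $\Theta$ follow Drton and Richardson (2008). The independence of the $f_P$ is the homomorphism-counting argument of Lovász (1967). Lemma 3 is in the spirit of Ananyan and Hochster (2020), though it does not use their theorem.

## 8. Conclusion

We have replaced a sufficient condition for the exactness of iterative improvement by a necessary and sufficient one. It is decidable in polynomial time for previous networks with logarithmically many parents per node, and is EXPTIME-complete in general. In a strongly connected aperiodic network, the algorithm is exact for one variable only if its projection loses nothing.

Exactness here is a property of the structure, required for all domains and mechanisms. A query that fails the test may still be answered correctly for special mechanisms. We have not characterized exactness for Boolean domains alone. Outside the represented case and Proposition 2, we have also not characterized convergence from correlated initial tables.

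## References

Ananyan, T., Hochster, M., 2020. Small subalgebras of polynomial rings and Stillman's conjecture. J. Amer. Math. Soc. 33, 291–309.

Boyen, X., Koller, D., 1998. Tractable inference for complex stochastic processes. In: UAI.

Chandra, A., Kozen, D., Stockmeyer, L., 1981. Alternation. J. ACM 28 (1), 114–133.

Drton, M., Richardson, T., 2008. Binary models for marginal independence. J. Royal Statist. Soc. B 70 (2), 287–309.

Evans, R., 2018. Margins of discrete Bayesian networks. Annals of Statistics 46 (6A), 2623–2656.

Fischer, G., 1976. Complex Analytic Geometry. Springer.

Freni, F., Henckel, L., Weichwald, S., 2026. Verifying formulas for interventional distributions. arXiv:2607.13883.

Gerhardus, A., Wahl, J., Faltenbacher, S., Ninad, U., Runge, J., 2023. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv:2310.05526.

Lodato, I., Hiranandani, S., Iyer, A. V., 2026. A fast and sound algorithm to simplify summations in interventional queries expressions. arXiv:2611.18416.

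Lovász, L., 1967. Operations with structures. Acta Math. Acad. Sci. Hungar. 18, 321–328.

Meek, C., 1995. Strong completeness and faithfulness in Bayesian networks. In: UAI.

Pfeffer, A., 2001. Sufficiency, separability and temporal probabilistic models. In: UAI.

Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript.

Poole, D., Crowley, M., 2013. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. In: IJCAI.

Rebeschini, P., van Handel, R., 2015. Can local particle filters beat the curse of dimensionality? Annals of Applied Probability 25 (5), 2809–2866.

Shachter, R., 1986. Evaluating influence diagrams. Operations Research 34 (6), 871–882.

Tian, J., Pearl, J., 2002. On the testable implications of causal models with hidden variables. In: UAI.

Tikka, S., Karvanen, J., 2017. Simplifying probabilistic expressions in causal inference. J. Machine Learning Research 18.

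Zhang, N., Poole, D., 1994. A simple approach to Bayesian network computations. In: Tenth Canadian Conference on AI, pp. 171–178.
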